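\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand\E{\operatorname{\mathbb E}}
\renewcommand\P{\operatorname{\mathbb P}}
\newcommand\Cov{\operatorname{Cov}}
\newcommand\ga{\alpha}
\newcommand\eps{\varepsilon}
\newcommand\cX{\mathcal X}
\newcommand\cY{\mathcal Y}
\newcommand\hX{\widehat X}
\newcommand\hY{\widehat Y}
\newcommand\tX{\widetilde X}
\newcommand\tY{\widetilde Y}
\newcommand\hD{\widehat{\operatorname{dcov}}_\alpha}
\newcommand\tD{\widetilde{\operatorname{dcov}}_\alpha}
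\newcommand\HD{\operatorname{dcov}^{\mathsf H}_\alpha}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\dd{\,\mathrm d}
\newcommand\ii{\mathrm i}
\newcommand\GG{\textup{(G$_\alpha$)}}

\title[Distance covariance without moment conditions]
{On distance covariance in metric spaces without moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $\ga$-distance covariance of two random variables in separable metric
spaces can be defined by four-point sums or by doubly centred distances.
Janson (2019) proved that the two versions are finite and equal if the
variables have moments of order $\max(\ga,2\ga-2)$. We prove that they are
equal whenever both are defined as extended real numbers, for every $\ga>0$
and with no assumption on the moments or the metrics. For non-degenerate
variables, finiteness of the first version implies finiteness of the second;
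the converse holds in all spaces if and only if $\ga\le1$. The value $-\infty$
is possible for the first version exactly when $\ga\ge1$, and for the second
exactly when $\ga>1$.

We also replace the moment condition for finiteness by a weaker condition on
the joint tail. It is sufficient in all spaces, and necessary for
non-degenerate variables in Euclidean spaces. For $\ga<2$ we characterize the
spaces in which it is necessary; these include all separable Hilbert spaces
and, if $\ga<1$, all separable metric spaces.
\end{abstract}

\maketitle

\section{Introduction}\label{Sintro}

Sz\'ekely, Rizzo and Bakirov \cite{SRB} introduced distance covariance in order
to quantify the dependence between two random vectors, and Lyons \cite{Lyons}
carried it over to metric spaces. Several formulas for it are in use. They
coincide for bounded variables, but for variables with heavy tails it is not
clear which of them make sense, or whether those that do have the same value.
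These questions were studied by Janson \cite{Janson}, whose results we sharpen.

Let $\cX$ and $\cY$ be separable metric spaces; both metrics are written $d$.
Let $Z=(X,Y)$ be a random element of $\cX\times\cY$, with independent copies
$Z_i=(X_i,Y_i)$, and fix $\ga>0$. Choose base points $x_o$ and $y_o$ (the
origin, in a normed space) and put $\norm x:=d(x,x_o)$, $\norm y:=d(y,y_o)$.
An expectation $\E W$ is \emph{defined}, with a value in $[-\infty,\infty]$,
if $\E W_+<\infty$ or $\E W_-<\infty$. \emph{Finite} always means defined and
finite.

\begin{definition}\label{Dhat}
Let
\begin{equation}\label{hX}
\hX:=d(X_1,X_2)^\ga-d(X_2,X_3)^\ga+d(X_3,X_4)^\ga-d(X_4,X_1)^\ga,
\end{equation}
and form $\hY$ in the same way. Then $\hD(X,Y):=\frac14\E[\hX\hY]$, provided
that this expectation is defined.
\end{definition}

\begin{definition}\label{Dtilde}
If $\hX,\hY\in L^1$, let $\tX:=\E(\hX\mid X_1,X_2)$ and
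$\tY:=\E(\hY\mid Y_1,Y_2)$. Then $\tD(X,Y):=\E[\tX\tY]$, provided that this
expectation is defined.
\end{definition}

When $\E\norm X^\ga<\infty$, $\tX$ is the doubly centred distance used in
\cite{Lyons}. The two definitions are taken in this generality from
\cite[Section 8]{Janson}. A third formula is
\begin{multline}\label{star}
\E\bigl[d(X_1,X_2)^\ga d(Y_1,Y_2)^\ga\bigr]
+\E d(X_1,X_2)^\ga\E d(Y_1,Y_2)^\ga\\
-2\E\bigl[d(X_1,X_2)^\ga d(Y_1,Y_3)^\ga\bigr].
\end{multline}
It is already fully understood: for non-degenerate variables it either has the
form $\infty-\infty$, or is finite and equal to the other two
\cite[Theorem 8.1]{Janson}.

The basic result on Definitions \ref{Dhat} and \ref{Dtilde} is
\cite[Theorem 3.5]{Janson}, which builds on Lyons's treatment of $\ga=1$: the
two values are finite and equal if
\begin{equation}\label{mom}
\E\norm X^{\ga^*}+\E\norm Y^{\ga^*}<\infty,\qquad \ga^*:=\max(\ga,2\ga-2).
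\end{equation}
Janson showed that the exponent cannot be lowered. He also obtained equality
in some cases outside \eqref{mom}: when $Y=X$ and $\hX\in L^1$; when $\ga\le1$
and $\norm X,\norm Y$ lie in the Lorentz space $L^{\ga,2\ga}$; under an extra
integrability hypothesis; and when $d^\ga$ has negative type in both spaces and
both values are finite
\cite[Corollary 8.12 and Theorems 9.6, 9.12, 9.18]{Janson}.
The general case was left open. The later treatments known to us, for example
\cite{ETR,Kroll}, keep a moment hypothesis.

Our main result, Theorem \ref{Tequal}, removes all such hypotheses:
\begin{equation}
\hD(X,Y)=\tD(X,Y)\quad\text{whenever both sides are defined in }[-\infty,\infty].
\end{equation}
Moreover, if $X$ and $Y$ are non-degenerate and $\hD(X,Y)$ is finite, then
$\tD(X,Y)$ is automatically defined and finite (Theorem \ref{Tfinite}).
The proof in \cite{Janson} truncates $X$ and $Y$, which changes the centring in
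$\tX$ and $\tY$, and the moments are used to control this change. We truncate
differences of centred distances instead, and obtain an exact identity at every
level of truncation.

In the second part of the paper we determine when the common value is finite.
Put $R:=1\vee\norm X$ and $S:=1\vee\norm Y$, and consider the \emph{tail
condition}
\begin{equation}\label{T}\tag{T}
\begin{cases}
\displaystyle\int_0^\infty\!\!\int_0^\infty
\P(R>s,\,S>t)^2(st)^{\ga-1}\dd s\dd t<\infty,& 0<\ga<2,\\[2ex]
\E(RS)^{\ga-1}<\infty,&\ga\ge2.
\end{cases}
\end{equation}
It is strictly weaker than \eqref{mom}, and it can replace \eqref{mom} in all
spaces (Theorem \ref{Tsuff}). Section \ref{Sopt} shows that, for non-degenerate
variables, \eqref{T} is also necessary in Euclidean spaces, for every $\ga$.
For $\ga<2$ we find there all spaces in which it is necessary. For example, for
the usual choice $\ga=1$, the separable Banach spaces with this property are
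the P-convex ones. Section \ref{SH} treats the definition by characteristic
functions, for Hilbert spaces and $\ga<2$.

The last part, Section \ref{Sinf}, returns to arbitrary spaces. We decide for
which $\ga$ the finiteness of $\tD$ implies that of $\hD$, and for which $\ga$
the value $-\infty$ can occur. The cases $\ga<1$, $\ga=1$ and $\ga>1$ are all
different; see Table \ref{tab}.

These results answer Problems 9.7, 9.10, 9.13, 9.14, 9.15 and 9.20 of
\cite{Janson}. (Numbers refer to the arXiv version of October 2019.) We do not
consider the problems there on consistency and rates of convergence.

\section{Some notation}\label{Snot}

A random variable is \emph{degenerate} if it is a.s.\ constant. If $X$ is
degenerate, then $\hX=0$ a.s. Otherwise $\P(\hX\ne0)>0$, as is seen by taking
$X_1,X_2$ near one point of the support and $X_3,X_4$ near another.

For a symmetric function $f$ on $\cX^2$ we write $f_{ij}:=f(X_i,X_j)$, and
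likewise on $\cY^2$. Let
\[
A(i,i';j,j'):=d(X_i,X_j)^\ga-d(X_{i'},X_j)^\ga-d(X_i,X_{j'})^\ga
+d(X_{i'},X_{j'})^\ga,
\]
and let $B(i,i';j,j')$ be the same expression for $Y$. Thus $\hX=A(1,3;2,4)$.

We use the kernel
\begin{equation}
k(x,x'):=\norm x^\ga+\norm{x'}^\ga-d(x,x')^\ga,
\end{equation}
familiar from the case of negative type \cite{Sejdinovic}, and its analogue
$\ell$ on $\cY^2$. We have
\begin{equation}\label{hk}
\hX=-k_{12}+k_{23}-k_{34}+k_{41}.
\end{equation}
If $k_{12},\ell_{12}\in L^1$, we put $u(x):=\E k(x,X)$ and $v(y):=\E\ell(y,Y)$.
Then
\begin{equation}\label{tk}
\tX=u(X_1)+u(X_2)-\E k_{12}-k_{12},
\end{equation}
with a corresponding formula for $\tY$.

For integers $m\ge0$, the \emph{shell} $\cX_m$ is
$\{x:2^m\le1\vee\norm x<2^{m+1}\}$. The shells $\cY_n$ are defined in the same
way, and the sets $\cX_m\times\cY_n$ are called \emph{cells}. Let
\begin{equation}
\begin{gathered}
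p_m:=2^{\ga m/2}\P(X\in\cX_m),\qquad p'_n:=2^{\ga n/2}\P(Y\in\cY_n),\\
q_{mn}:=2^{\ga(m+n)/2}\P(Z\in\cX_m\times\cY_n).
\end{gathered}
\end{equation}

Recall that $\norm X\in L^{\ga,2\ga}$ means
$\int_0^\infty\P(\norm X>s)^2s^{2\ga-1}\dd s<\infty$, or equivalently
$\E(R_1\wedge R_2)^{2\ga}<\infty$, where $R_i:=1\vee\norm{X_i}$. The positive
constants $C$ and $c$ may depend on $\ga$, the spaces and the law of $Z$, and
may change from line to line.

\section{Equality of the definitions}\label{Sequal}

The first lemma is contained in \cite[Lemma 8.10]{Janson} and the discussion
preceding it. We include a short proof.

\begin{lemma}\label{La}
If $\hX\in L^1$, there is a symmetric measurable function $a$ on $\cX^2$ such
that a.s.\ $\tX=a_{12}$,
\begin{equation}\label{centred}
\E(a_{12}\mid Z_1)=\E(a_{12}\mid Z_2)=0,
\end{equation}
and
\begin{equation}\label{ha}
\hX=a_{12}-a_{32}-a_{14}+a_{34}.
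\end{equation}
\end{lemma}

\begin{proof}
Let $a(x_1,x_2)$ be the integral of \eqref{hX} over $X_3,X_4$ when this
converges absolutely, and $0$ otherwise. Interchanging $X_3$ and $X_4$ shows
that $a$ is symmetric. Since $\hX$ changes sign under each of the
transpositions $1\leftrightarrow3$ and $2\leftrightarrow4$, \eqref{centred}
holds. Finally, \eqref{ha} follows by integrating over $X_5,X_6$ in
\[
A(1,3;2,4)=A(1,5;2,6)-A(3,5;2,6)-A(1,5;4,6)+A(3,5;4,6).\qedhere
\]
\end{proof}

The corresponding function on $\cY^2$ is denoted by $b$.

\begin{theorem}\label{Tequal}
Let $\ga>0$, and let $\cX$ and $\cY$ be any separable metric spaces. If
$\hD(X,Y)$ and $\tD(X,Y)$ are both defined, as elements of $[-\infty,\infty]$,
then they are equal.
\end{theorem}

\begin{proof}
Since $\tD(X,Y)$ is defined, $\hX,\hY\in L^1$. For $j=2,4$, put
$f_j:=a_{1j}-a_{3j}$ and $g_j:=b_{1j}-b_{3j}$. By \eqref{ha}, $\hX=f_2-f_4$ and
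$\hY=g_2-g_4$.

Let $M>0$ and $\phi(t):=(-M)\vee(t\wedge M)$. Since $\phi$ is bounded and
$a_{12}\in L^1$, all expectations in the following calculation are finite:
\begin{align}
\E\bigl[\hX\bigl(\phi(g_2)-\phi(g_4)\bigr)\bigr]
&=2\E\bigl[f_2\bigl(\phi(g_2)-\phi(g_4)\bigr)\bigr]\notag\\
&=2\E\bigl[(a_{12}-a_{32})\phi(b_{12}-b_{32})\bigr]\notag\\
&=4\E\bigl[a_{12}\phi(b_{12}-b_{32})\bigr]\notag\\
&=4\E\bigl[a_{12}\bigl(\phi(b_{12}-b_{32})-\phi(-b_{32})\bigr)\bigr].
\label{clip}
\end{align}
The first equality uses the symmetry $2\leftrightarrow4$. The second holds
because $g_4$ is a function of $Z_1,Z_3,Z_4$, while
$\E(f_2\mid Z_1,Z_3,Z_4)=0$ by \eqref{centred}. The third uses the symmetry
$1\leftrightarrow3$ and the fact that $\phi$ is odd. The fourth holds because
$\E(a_{12}\mid Z_2,Z_3)=0$.

For real $s,t$ we have $\phi(s)-\phi(t)=\theta_M(s,t)(s-t)$, where
\[
\theta_M(s,t):=\int_0^1\mathbf 1\{|\lambda s+(1-\lambda)t|\le M\}\dd\lambda.
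\]
Hence \eqref{clip} says that
\begin{equation}\label{key}
\tfrac14\E\bigl[\theta_M(g_2,g_4)\,\hX\hY\bigr]
=\E\bigl[\theta_M(b_{12}-b_{32},-b_{32})\,\tX\tY\bigr].
\end{equation}
Now $0\le\theta_M(s,t)\nearrow1$ as $M\to\infty$. Apply monotone convergence to
the positive and negative parts on each side of \eqref{key}. By assumption, on
each side at least one of the two limits is finite. Therefore the left-hand
side tends to $\hD(X,Y)$ and the right-hand side to $\tD(X,Y)$.
\end{proof}

To compare the domains of the two definitions we need a decoupling inequality.
It rests on a deterministic fact.

\begin{lemma}\label{Losc}
For any real numbers $s_1,\dots,s_N$ and $t_1,\dots,t_N$,
\[
\max_{i,j}|s_i-s_j|\cdot\max_{i,j}|t_i-t_j|\le5\max_{i,j}|s_i-s_j|\,|t_i-t_j|.
\]
\end{lemma}

\begin{proof}
We may assume that both maxima on the left equal 1. Let $D$ be the maximum on
the right, and choose $i,j$ with $|s_i-s_j|=1$. Then $|t_i-t_j|\le D$. Thus
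either the largest or the smallest of the numbers $t_1,\dots,t_N$, call it
$t_r$, is at distance at least $(1-D)/2$ from both $t_i$ and $t_j$. Also, $s_r$
is at distance at least $1/2$ from one of $s_i$ and $s_j$. Hence
$D\ge(1-D)/4$, so $D\ge1/5$.
\end{proof}

\begin{lemma}\label{Ldec}
If $i,i',m,m'\in\{1,3,5,7\}$ and $j,j',n,n'\in\{2,4,6,8\}$, then
\[
\E\bigl|A(i,i';j,j')B(m,m';n,n')\bigr|\le900\,\E|\hX\hY|.
\]
\end{lemma}

\begin{proof}
For fixed $j,j'$, the quantity $A(r,r';j,j')$ has the form $s_r-s_{r'}$. It has
the same form as a function of the last two indices when the first two are
fixed, and so has $B$. Two applications of Lemma \ref{Losc} therefore give
\begin{align*}
|A(i,i';j,j')B(m,m';n,n')|
&\le5\max_{r<r'}|A(r,r';j,j')B(r,r';n,n')|\\
&\le25\max_{r<r',\;t<t'}|A(r,r';t,t')B(r,r';t,t')|,
\end{align*}
where $r,r'\in\{1,3,5,7\}$ and $t,t'\in\{2,4,6,8\}$. The last maximum is over
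36 variables, each distributed as $|\hX\hY|$.
\end{proof}

\begin{theorem}\label{Tfinite}
Let $\ga>0$, and let $X$ and $Y$ be non-degenerate. Then $\hD(X,Y)$ is finite if
and only if $\tD(X,Y)$ is finite and $a_{12}b_{13}\in L^1$. In this case
$\hD(X,Y)=\tD(X,Y)$.
\end{theorem}

\begin{proof}
Suppose that $\hX\hY\in L^1$. By Lemma \ref{Ldec},
\[
\E|\hX|\,\E|\hY|=\E|A(1,3;2,4)B(5,7;6,8)|<\infty.
\]
Neither factor is zero, so $\hX,\hY\in L^1$. By Lemma \ref{Ldec} and
conditional independence,
\begin{align*}
a_{12}b_{12}&=\E\bigl(A(1,3;2,4)B(1,5;2,6)\mid Z_1,Z_2\bigr)\in L^1,\\
a_{12}b_{14}&=\E\bigl(A(1,3;2,6)B(1,5;4,8)\mid Z_1,Z_2,Z_4\bigr)\in L^1.
\end{align*}
This proves necessity. Sufficiency is \cite[Theorem 9.12]{Janson}: by
\eqref{ha}, $\hX\hY$ is a sum of terms distributed, up to sign, as
$a_{12}b_{12}$, $a_{12}b_{13}$ or $a_{12}b_{34}$. The values agree by Theorem
\ref{Tequal}.
\end{proof}

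\begin{remark}
Non-degeneracy is needed only for a trivial reason: if $Y$ is constant, then
$\hD(X,Y)=0$ even when $\tX$ does not exist.

The triangle inequality has not been used in this section. Thus Theorems
\ref{Tequal} and \ref{Tfinite} remain true when the two functions $d^\ga$ are
replaced by arbitrary real symmetric measurable kernels, if non-degenerate is
taken to mean that neither $\hX$ nor $\hY$ vanishes a.s.
\end{remark}

\section{Existence under a tail condition}\label{Sexist}

For $\ga<2$, Fubini's theorem shows that \eqref{T} is equivalent to
\begin{equation}\label{Tmin}
\E\bigl[(R_1\wedge R_2)^\ga(S_1\wedge S_2)^\ga\bigr]<\infty.
\end{equation}
A change of base points alters $R$ and $S$ by bounded factors, and so does not
affect \eqref{T}. Since $R_1\wedge R_2\le(R_1R_2)^{1/2}$, we have for every $\ga$
\[
\eqref{mom}\implies\E(RS)^{\ga^*/2}<\infty\implies\eqref{T}.
\]
For instance, if $Y$ is bounded, then a moment of order $\ga^*/2$ for $X$ is
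enough for \eqref{T}.

\begin{lemma}\label{LK}
If $k_{12},\ell_{12},k_{12}\ell_{13}\in L^1$, then
$\tX\tY-k_{12}\ell_{12}\in L^1$. If
\begin{equation}\label{K}
k_{12},\ \ell_{12},\ k_{12}\ell_{13},\ k_{12}\ell_{12}\in L^1,
\end{equation}
then $\hD(X,Y)$ and $\tD(X,Y)$ are finite, and both equal
\begin{equation}\label{kform}
\E[k_{12}\ell_{12}]+\E k_{12}\E\ell_{12}-2\E[k_{12}\ell_{13}].
\end{equation}
\end{lemma}

\begin{proof}
Expand $\tX\tY$ by \eqref{tk}. For $i=1,2$, the terms $k_{12}v(Y_i)$,
$u(X_i)\ell_{12}$ and $u(X_i)v(Y_i)$ have $L^1$ norm at most
$\E|k_{12}\ell_{13}|$. The remaining terms, except $k_{12}\ell_{12}$, are
products of independent integrable variables. This proves the first claim.

By \eqref{hk}, $\hX\hY$ is a sum of four terms distributed as
$k_{12}\ell_{12}$, four distributed as $k_{12}\ell_{34}$, and eight distributed
as $-k_{12}\ell_{13}$. The second claim follows from this, the first claim and
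Theorem \ref{Tequal}.
\end{proof}

Put $\gamma:=\frac12\min(\ga,2-\ga)$, which is positive exactly when $\ga<2$,
and
\begin{equation}\label{w}
w(x,x'):=2^{\ga(m+m')/2-\gamma|m-m'|},\qquad x\in\cX_m,\ x'\in\cX_{m'}.
\end{equation}
For $m\ge m'$, this is $2^{\ga m'}$ if $\ga\le1$ and $2^{(\ga-1)m+m'}$ if
$\ga\ge1$. Let $w'$ be the same function on $\cY^2$. The next estimate is a
variant of \cite[Lemma 3.2]{Janson}.

\begin{lemma}\label{Lw}
Suppose that $\psi(0)=0$ and $|\psi(s)-\psi(t)|\le|s^\ga-t^\ga|$ for $s,t\ge0$.
Then, with $C$ depending only on $\ga$,
\[
\bigl|\psi(\norm x)+\psi(\norm{x'})-\psi(d(x,x'))\bigr|\le Cw(x,x').
\]
In particular, $|k|\le Cw$.
\end{lemma}

\begin{proof}
Assume $\norm x\ge\norm{x'}$. The left-hand side is at most
$\norm{x'}^\ga+\bigl|\norm x^\ga-d(x,x')^\ga\bigr|$, and
$\bigl|\norm x-d(x,x')\bigr|\le\norm{x'}$. If $\ga\le1$, we obtain the bound
$2\norm{x'}^\ga$. If $\ga\ge1$, the mean value theorem gives the bound
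$(1+\ga2^{\ga-1})\norm x^{\ga-1}\norm{x'}$.
\end{proof}

\begin{lemma}\label{Lq}
If $\ga<2$, then \eqref{T} is equivalent to $\sum_{m,n}q_{mn}^2<\infty$, and
\begin{equation}\label{marg}
\sum_mp_m^2\le\E(R_1\wedge R_2)^\ga\le C\E w_{12}\le C\sum_mp_m^2.
\end{equation}
For every $\ga>0$, \eqref{T} implies that $w_{12}$, $w'_{12}$,
$w_{12}w'_{13}$ and $w_{12}w'_{12}$ are integrable.
\end{lemma}

\begin{proof}
Let $\ga<2$. Convolution with the summable sequence $2^{-\gamma|m|-\gamma|n|}$
is a bounded operator on $\ell^2(\mathbb Z^2)$. Moreover,
$(R_1\wedge R_2)^\ga\le2^\ga w_{12}$, since $\gamma\le\ga/2$. Hence
\begin{align*}
\sum_{m,n}q_{mn}^2
&\le\E\bigl[(R_1\wedge R_2)^\ga(S_1\wedge S_2)^\ga\bigr]
\le C\E[w_{12}w'_{12}]\\
&=C\sum_{m,n,m',n'}q_{mn}q_{m'n'}2^{-\gamma|m-m'|-\gamma|n-n'|}
\le C\sum_{m,n}q_{mn}^2,
\end{align*}
where the first inequality comes from the event that $Z_1$ and $Z_2$ lie in the
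same cell. This proves the equivalence, and the case of a constant $Y$ gives
\eqref{marg}. If \eqref{T} holds, then \eqref{Tmin} and $R_i,S_i\ge1$ show that
the quantities in \eqref{marg}, and their analogues for $Y$, are finite. Then
also
\[
\E[w_{12}w'_{13}]=\sum q_{mn}p_{m'}p'_{n'}2^{-\gamma|m-m'|-\gamma|n-n'|}
\le C\norm q_{\ell^2}\norm p_{\ell^2}\norm{p'}_{\ell^2}<\infty.
\]

If $\ga\ge2$, then $w_{12}\le(R_1R_2)^{\ga-1}$, and the four variables are
bounded by $\prod_{i=1}^3(R_iS_i)^{\ga-1}$, which is integrable under \eqref{T}.
\end{proof}

\begin{theorem}\label{Tsuff}
Let $\ga>0$, and let $\cX$ and $\cY$ be any separable metric spaces. If
\eqref{T} holds, then $\hD(X,Y)$ and $\tD(X,Y)$ are finite, and both equal
\eqref{kform}.
\end{theorem}

\begin{proof}
Lemmas \ref{Lw} and \ref{Lq} give \eqref{K}, so Lemma \ref{LK} applies.
\end{proof}

\section{Optimality of the tail condition}\label{Sopt}

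\subsection{Metric spaces, $\ga<2$}
The estimate $|k|\le Cw$ is wasteful if a shell contains many points between
which $k$ is small. Janson's example in $\ell^1$ \cite[Remark 9.9]{Janson} is of
this kind. We show that for $\ga<2$ this is the only obstruction to the
necessity of \eqref{T}.

\begin{definition}
Let $0<\ga<2$. The space $\cX$ has property \GG{} if there are $N\ge2$,
$\delta>0$ and $m_0$ such that, whenever $m\ge m_0$ and
$x_1,\dots,x_N\in\cX_m$ (repetitions allowed),
\begin{equation}\label{G}
|k(x_i,x_j)|\ge\delta2^{\ga m}\quad\text{for some }i\ne j.
\end{equation}
\end{definition}

\begin{example}\label{Esmall}
If $\ga<1$, every space has \GG{}, with $N=2$. Indeed,
$s^\ga+t^\ga-(s+t)^\ga$ is increasing in each of $s,t\ge0$, so the triangle
inequality gives
\begin{equation}\label{snow}
k(x,x')\ge(2-2^\ga)(\norm x\wedge\norm{x'})^\ga.
\end{equation}
\end{example}

\begin{lemma}\label{Lmarg}
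Let $0<\ga<2$. If $\cX$ has \GG{} and $\hX\in L^1$, then $\sum_mp_m^2<\infty$,
$k_{12}\in L^1$, and $|u(x)|\le C2^{\ga m/2}$ for $x\in\cX_m$.
\end{lemma}

\begin{proof}
Let $m\ge m_0$. If $X_1,\dots,X_N\in\cX_m$, then some pair satisfies \eqref{G}.
A union bound and symmetry yield
\begin{equation}\label{pair}
\P\bigl(X_1,X_2\in\cX_m,\ |k_{12}|\ge\delta2^{\ga m}\bigr)
\ge N^{-2}\P(X\in\cX_m)^2.
\end{equation}
Fix a shell of positive probability, and require in addition that $X_3$ and
$X_4$ lie in it. Then $|k_{23}|+|k_{34}|+|k_{41}|\le C2^{\ga m/2}$ by Lemma
\ref{Lw}, so $|\hX|\ge\frac12\delta2^{\ga m}$ if $m$ is large. These events are
disjoint for different $m$, and thus $\sum_mp_m^2<\infty$. By \eqref{marg},
$k_{12}\in L^1$. Finally, for $x\in\cX_m$,
\[
|u(x)|\le C2^{\ga m/2}\sum_{m'}p_{m'}2^{-\gamma|m-m'|}\le C2^{\ga m/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{Tnec}
Let $0<\ga<2$, suppose that $\cX$ and $\cY$ have \GG{}, and let $X$ and $Y$ be
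non-degenerate. Then the following are equivalent:
\begin{enumerate}
\item \eqref{T} holds.
\item $\hD(X,Y)$ is finite.
\item $\tD(X,Y)$ is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems \ref{Tsuff} and \ref{Tfinite} give (i)$\implies$(ii)$\implies$(iii).
Assume (iii); then Lemma \ref{Lmarg} applies to both variables. We may use the
same $N,\delta,m_0$ for both spaces. By Ramsey's theorem there is $N'$ such that
every two-colouring of the pairs from an $N'$-set has a monochromatic $N$-set.

Let $m,n\ge m_0$. Among any $N'$ points of $\cX_m\times\cY_n$, some pair
satisfies both $|k|\ge\delta2^{\ga m}$ and $|\ell|\ge\delta2^{\ga n}$.
Otherwise we could colour each pair by an inequality that it violates, and a
monochromatic $N$-set would contradict \GG{}. As in \eqref{pair}, the event
\[
Z_1,Z_2\in\cX_m\times\cY_n,\qquad|k_{12}|\ge\delta2^{\ga m},\qquad
|\ell_{12}|\ge\delta2^{\ga n}
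\]
thus has probability at least $c\P(Z\in\cX_m\times\cY_n)^2$. By \eqref{tk} and
Lemma \ref{Lmarg}, there is an integer $L\ge m_0$ such that
$|\tX\tY|\ge\frac14\delta^22^{\ga(m+n)}$ on this event when $m,n\ge L$. Hence
$\sum_{m,n\ge L}q_{mn}^2\le C\E|\tX\tY|<\infty$. Furthermore,
\[
\sum_{n<L}\sum_mq_{mn}^2\le L2^{\ga L}\sum_mp_m^2<\infty,
\]
and the terms with $m<L$ are treated in the same way. Lemma \ref{Lq} now gives
(i).
\end{proof}

\begin{theorem}\label{TG}
Let $0<\ga<2$. A separable metric space $\cX$ has \GG{} if and only if every
random variable $X$ in $\cX$ satisfies
\begin{equation}\label{lor}
\hD(X,X)<\infty\iff\norm X\in L^{\ga,2\ga}.
\end{equation}
Consequently, the equivalence in Theorem \ref{Tnec} holds for all
non-degenerate $X$ and $Y$ in $\cX$ if and only if $\cX$ has \GG{}.
\end{theorem}

\begin{proof}
By \eqref{Tmin}, the right-hand side of \eqref{lor} is \eqref{T} for $Y=X$.
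Thus \GG{} implies \eqref{lor} by Theorem \ref{Tnec}; the degenerate case is
trivial.

Suppose that \GG{} fails. Then we can choose integers $m_\nu$, $\nu\ge1$, with
$m_{\nu+1}\ge m_\nu+\nu$, and points $x_{\nu,i}\in\cX_{m_\nu}$,
$1\le i\le2^\nu$, such that
\[
|k(x_{\nu,i},x_{\nu,j})|<2^{-\nu}2^{\ga m_\nu},\qquad i\ne j.
\]
Choose the index $(\nu,i)$ with probability $c_02^{-\nu-\ga m_\nu}$, where $c_0$
normalizes, and let $X:=x_{\nu,i}$. For $Y=X$ we have $q_{m_\nu m_\nu}=c_0$ for
all $\nu$, so \eqref{T} fails. On the other hand, using Lemma \ref{Lw} for equal
indices and for different shells,
\[
\E k_{12}^2\le C\sum_\nu\bigl(4^{-\nu}+2^{-\nu}\bigr)
+C\sum_{\mu<\nu}2^{-2\gamma(m_\nu-m_\mu)}.
\]
The last sum is at most $\sum_\nu\nu2^{-2\gamma(\nu-1)}<\infty$. Hence
$\hX\in L^2$, and \eqref{lor} fails for this non-degenerate $X$.
\end{proof}

\subsection{Banach spaces, $\ga<2$}
The \emph{finite Kottman constant} of a Banach space $\cX$ is
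\[
K_f(\cX):=\inf_{N\ge2}\ \sup_{\norm{x_1},\dots,\norm{x_N}\le1}\
\min_{i\ne j}\norm{x_i-x_j}\in[0,2],
\]
and $\cX$ is called \emph{P-convex} if $K_f(\cX)<2$; see \cite{Kottman,CP}.

\begin{theorem}\label{TB}
Let $0<\ga<2$. A separable Banach space $\cX$ has \GG{} if and only if
$K_f(\cX)^\ga<2$. In particular, all finite-dimensional normed spaces and all
separable Hilbert spaces have \GG{}, and for $\ga=1$ the property is equivalent
to P-convexity.
\end{theorem}

\begin{proof}
Write $K:=K_f(\cX)$. Suppose that $K^\ga<2$. Choose $\lambda>K$ and an integer
$L\ge1$ with $\delta:=2-\lambda^\ga(1+1/L)^\ga>0$. Choose $N_0$ such that among
any $N_0$ points of the unit ball, two are within distance $\lambda$. If
$m\ge1$, then among any $LN_0$ points of $\cX_m$ there are $N_0$ with norms in
one interval $[r,r(1+1/L)]$, where $r\ge2^m$. Two of these are within distance
$\lambda r(1+1/L)$, and for them $k\ge\delta r^\ga$. This proves \GG{}.

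Suppose instead that $K^\ga\ge2$, so that $\rho:=2^{-1/\ga}K\in[1,2)$. Fix $N$
and $\delta$, let $\eps>0$ be small, and let $e$ be a unit vector. The unit ball
contains arbitrarily large finite sets with all distances at least $K-\eps$,
while its subsets with all distances greater than $K+\eps$ have bounded size.
By Ramsey's theorem, it contains arbitrarily large finite sets with all
distances in $[K-\eps,K+\eps]$. The functions $t\mapsto\norm{x+te}$ on $[0,3]$,
for $\norm x\le1$, are uniformly bounded and 1-Lipschitz, so they form a totally
bounded set in the supremum norm. We may thus choose $x_1,\dots,x_N$ in the unit
ball with distances in $[K-\eps,K+\eps]$ and with these functions uniformly
within $\eps$ of each other.

Since $\norm{x_1}\le\rho\le\norm{x_1+3e}$, there is $t\in[0,3]$ with
$\norm{x_1+te}=\rho$. The points $x'_i:=\frac3{2\rho}(x_i+te)$ have norms within
$\frac32\eps$ of $\frac32$, and distances within $\frac32\eps$ of
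$\frac32\cdot2^{1/\ga}$. If $\eps$ is small enough, then $1\le\norm{x'_i}<2$ and
$|k(x'_i,x'_j)|<\delta$ for $i\ne j$. The points $2^mx'_i$ violate \eqref{G} for
every $m$, so \GG{} fails.

In finite dimension $K=0$, by compactness. In a Hilbert space,
$\sum_{i<j}\norm{x_i-x_j}^2\le N\sum_i\norm{x_i}^2$, which gives $K\le\sqrt2$.
\end{proof}

\subsection{Euclidean spaces, $\ga\ge2$}
For these $\ga$ we use pairs in which only one point is far from the origin.

\begin{theorem}\label{TE}
The equivalence in Theorem \ref{Tnec} holds also for $\ga\ge2$, if $\cX$ and
$\cY$ are finite-dimensional Euclidean spaces and $X$ and $Y$ are
non-degenerate.
\end{theorem}

\begin{proof}
Again only (iii)$\implies$(i) remains, so assume (iii). If
$\norm{x_\nu}\to\infty$ and $x_\nu/\norm{x_\nu}\to e$, then Taylor's formula
gives, for every fixed $x'$,
\begin{equation}\label{taylor}
\norm{x_\nu}^{1-\ga}k(x_\nu,x')\to\ga\,e\cdot x'.
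\end{equation}

Let $F(x)$ be the integral of $|\hX|$ over $X_2,X_3,X_4$, with $X_1=x$. We claim
that $F(x)\ge c\norm x^{\ga-1}$ for all $x$ of sufficiently large norm in the
support of $X$. If not, the support contains a sequence $x_\nu$ as above with
$\norm{x_\nu}^{1-\ga}F(x_\nu)\to0$. By \eqref{hk}, \eqref{taylor} and Fatou's
lemma, $\E|e\cdot(X_4-X_2)|=0$. Thus $e\cdot x$ is constant on the support,
which contradicts $e\cdot x_\nu\to\infty$. Since $\E F(X)=\E|\hX|<\infty$, the
claim yields $\E R^{\ga-1}<\infty$. In the same way, $\E S^{\ga-1}<\infty$.

Since $\ga-1\ge1$, we may now translate the variables so that $\E X=0$ and
$\E Y=0$; this affects neither (i) nor (iii). By Lemma \ref{Lw},
$|k(x,X)|\le C(1\vee\norm x)^{\ga-1}R^{\ga-1}$. Hence $k_{12}\in L^1$, $u$ is
finite everywhere, and dominated convergence in \eqref{taylor} gives
$\norm{x_\nu}^{1-\ga}u(x_\nu)\to\ga\,e\cdot\E X=0$. Taking $a$ from \eqref{tk},
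we obtain
\[
\norm{x_\nu}^{1-\ga}a(x_\nu,x')\to-\ga\,e\cdot x',
\]
and there is a similar limit for $b$.

Let $H(x,y):=\E|a(x,X)b(y,Y)|$. We claim that, for some $L\ge1$ and $c>0$,
$H(x,y)\ge c(\norm x\norm y)^{\ga-1}$ for all $(x,y)$ in the support of $Z$ with
$\norm x,\norm y>L$. If not, the support contains points $(x_\nu,y_\nu)$ with
both norms tending to infinity, with limiting directions $e$ and $e'$, and with
$(\norm{x_\nu}\norm{y_\nu})^{1-\ga}H(x_\nu,y_\nu)\to0$. By Fatou's lemma,
$(e\cdot X)(e'\cdot Y)=0$ a.s. Then $(e\cdot x)(e'\cdot y)$ vanishes on the
support, which is false at $(x_\nu,y_\nu)$ for large $\nu$.

Since $\E H(Z)=\E|\tX\tY|<\infty$, the variable $(RS)^{\ga-1}$ is integrable
over $\{R\wedge S>L\}$. On the complement it is at most
$L^{\ga-1}(R^{\ga-1}+S^{\ga-1})$. Thus \eqref{T} holds.
\end{proof}

\begin{problem}
For $\ga\ge2$, in which metric spaces is \eqref{T} necessary?
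\end{problem}

\subsection{Lorentz spaces}
Let $\Lambda_\ga:=L^{\ga,2\ga}$ for $0<\ga<2$, and $\Lambda_\ga:=L^{2\ga-2}$ for
$\ga\ge2$.

\begin{corollary}\label{CL}
Let $\ga>0$. If $\norm X,\norm Y\in\Lambda_\ga$, then \eqref{T} holds, and so
$\hD(X,Y)$ and $\tD(X,Y)$ are finite and equal. Conversely, $\hD(X,X)<\infty$
implies $\norm X\in\Lambda_\ga$ in each of the following cases: $\cX$ is
Euclidean; $\cX$ is a separable Hilbert space and $\ga<2$; $\cX$ is any
separable metric space and $\ga<1$.
\end{corollary}

\begin{proof}
For the first part, apply the Cauchy--Schwarz inequality to \eqref{Tmin} or to
$\E(RS)^{\ga-1}$. The second part follows from Example \ref{Esmall} and Theorems
\ref{TG}, \ref{TB} and \ref{TE}.
\end{proof}

This answers \cite[Problems 9.7 and 9.10]{Janson}. For $1<\ga<2$, the optimal
space $L^{\ga,2\ga}$ is strictly larger than the space $L^{\ga,2}$ tentatively
suggested in \cite[Remark 9.8]{Janson}. For $\ga\ge2$, the sufficient condition
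in Corollary \ref{CL} is just \eqref{mom}.

\section{Hilbert spaces}\label{SH}

Let $\cX$ and $\cY$ be separable real Hilbert spaces, and let $0<\ga<2$. Fix
orthonormal bases, and let $\xi$ and $\eta$ be sequences of independent standard
normal variables, independent of each other and of $Z$. Write $\xi\cdot x$ for
the sum of the coordinates of $x$ weighted by $\xi$, so that
$\xi\cdot x\sim N(0,\norm x^2)$. Building on \cite{Dehling}, Janson
\cite[Definition 6.1]{Janson} defined
\begin{equation}\label{H}
\HD(X,Y):=c_\ga^2\int_0^\infty\!\!\int_0^\infty
\E\bigl|\Cov(e^{\ii r\xi\cdot X},e^{\ii s\eta\cdot Y}\mid\xi,\eta)\bigr|^2
\frac{\mathrm dr\dd s}{(rs)^{\ga+1}},
\end{equation}
where $c_\ga:=\ga2^{\ga/2}/\Gamma(1-\ga/2)$ and
$\Cov(U,V):=\E[UV]-\E U\E V$. This always exists in $[0,\infty]$. In Euclidean
spaces it equals the integral of characteristic functions in \cite{SRB}; see
\cite[Theorem 6.2]{Janson}.

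We use the following result from \cite[proof of Theorem 6.4, and Remark
6.5]{Janson}. Define $\hX^{(M)}$ and $\hY^{(M)}$ as in \eqref{hX}, with the
function $t^\ga$ replaced by
$\psi_M(t):=t^\ga+M^{\ga/2}-(t^2+M)^{\ga/2}$. Then, for every $(X,Y)$,
\begin{equation}\label{HM}
\HD(X,Y)=\lim_{M\to\infty}\tfrac14\E\bigl[\hX^{(M)}\hY^{(M)}\bigr].
\end{equation}

\begin{theorem}\label{TH}
Let $0<\ga<2$, and let $\cX$ and $\cY$ be separable Hilbert spaces.
\begin{enumerate}
\item If \eqref{T} holds, then $\HD(X,Y)=\hD(X,Y)=\tD(X,Y)<\infty$.
\item If $\hX,\hY\in L^1$ and $\HD(X,Y)<\infty$, then \eqref{T} holds.
\item If $\hD(X,Y)$ is finite, then it equals $\HD(X,Y)$. If $\tD(X,Y)$ is
defined, then it equals $\HD(X,Y)$.
\item $\HD(X,X)<\infty$ if and only if $\norm X\in L^{\ga,2\ga}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): We have $\psi_M(0)=0$, $0\le\psi_M'(t)\le\ga t^{\ga-1}$, and
$\psi_M(t)\to t^\ga$ as $M\to\infty$. By Lemma \ref{Lw},
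$|\hX^{(M)}|\le C(w_{12}+w_{23}+w_{34}+w_{41})$ uniformly in $M$, and similarly
for $Y$. By Lemma \ref{Lq}, dominated convergence applies in \eqref{HM}. Now use
Theorem \ref{Tsuff}.

(ii): Let $U_r:=1-e^{-r^2\norm X^2/2}$, $V_s:=1-e^{-s^2\norm Y^2/2}$ and
$\mu(\mathrm dr):=r^{-\ga-1}\dd r$. Since $\xi$ and $\eta$ are independent, the
conditional covariance in \eqref{H} has mean $\Cov(U_r,V_s)$. Jensen's
inequality gives
\begin{equation}\label{jensen}
\iint\Cov(U_r,V_s)^2\,\mu(\mathrm dr)\,\mu(\mathrm ds)\le c_\ga^{-2}\HD(X,Y).
\end{equation}
By Theorem \ref{TB}, Lemma \ref{Lmarg} and \eqref{marg},
$\E(R_1\wedge R_2)^\ga<\infty$. Therefore
\[
\int(\E U_r)^2\mu(\mathrm dr)
\le\E\int\bigl(1\wedge r^2(R_1\wedge R_2)^2\bigr)\mu(\mathrm dr)
=C\E(R_1\wedge R_2)^\ga<\infty,
\]
and the same holds for $V_s$. Together with \eqref{jensen}, this shows that
$\E[U_rV_s]$ belongs to $L^2(\mu\times\mu)$. For $r,s\le1$ we have
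$\E[U_rV_s]\ge c\P(R>1/r,\,S>1/s)$. Hence the integral in \eqref{T} converges
over $[1,\infty)^2$. The rest of that integral is at most
$C\E(R_1\wedge R_2)^\ga+C\E(S_1\wedge S_2)^\ga<\infty$.

(iii): If $X$ or $Y$ is degenerate, all values that are defined are 0. Otherwise,
if $\hD(X,Y)$ or $\tD(X,Y)$ is finite, then \eqref{T} holds by Theorems
\ref{Tnec} and \ref{TB}, and (i) applies. If $\tD(X,Y)$ is defined and infinite,
then \eqref{T} fails, and (ii) gives $\HD(X,Y)=\infty$. In this case
$\tD(X,Y)=+\infty$, because $d^\ga$ has negative type and $\tD$ then takes no
values outside $[0,\infty]$ \cite[Theorem 9.18]{Janson}.

(iv): Sufficiency follows from (i). For necessity, take $Y=X$ and choose
$L\ge1$ with $\P(\norm X\le L)\ge\frac12$. With primes denoting an independent
copy, $2\Cov(U_r,U_s)=\E[(U_r-U'_r)(U_s-U'_s)]$, and the integrand is
non-negative. For $r,s\le1/(2L)$, restrict it to the event that
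$\norm X>1/(r\wedge s)$ and $\norm{X'}\le L$. This gives
$\Cov(U_r,U_s)\ge c\P(\norm X>1/(r\wedge s))$. Integrating in \eqref{jensen}
over $r\le s\le2r\le1/(2L)$, we obtain
$\int_{4L}^\infty\P(\norm X>t)^2t^{2\ga-1}\dd t<\infty$.
\end{proof}

\begin{remark}
Parts (i) and (iv), with Corollary \ref{CL}, answer
\cite[Problem 9.14]{Janson}. Part (iii) gives one implication in
\cite[Problem 9.15]{Janson}, with equality of the values. The opposite
implication is false, since the independent variables in
\cite[Example 8.7]{Janson} have $\HD(X,Y)=0$ while $\hD(X,Y)$ is undefined.
Theorem \ref{TH} does not say whether $\hD(X,Y)=+\infty$ forces
$\HD(X,Y)=\infty$ when $\hX$ or $\hY$ is not integrable.
\end{remark}

\section{Finite and infinite values in general spaces}\label{Sinf}

\subsection{The case $\ga\le1$}
For $\ga=1$, \eqref{T} is not necessary in all spaces. There is nevertheless an
exact criterion, and it is the same for the two definitions.

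\begin{theorem}\label{Tone}
Let $0<\ga\le1$, and let $X$ and $Y$ be non-degenerate random variables in any
separable metric spaces. Then the following are equivalent:
\begin{enumerate}
\item \eqref{K} holds.
\item $\hD(X,Y)$ is finite.
\item $\tD(X,Y)$ is finite.
\item $\hX,\hY\in L^1$ and $\E(\tX\tY)_+<\infty$.
\end{enumerate}
In particular, $\tD(X,Y)=-\infty$ is impossible.
\end{theorem}

\begin{proof}
By Lemma \ref{LK} and Theorem \ref{Tfinite}, it suffices to show that (iv)
implies (i). Since $d^\ga$ is a metric,
\begin{equation}\label{grom}
0\le k(x,x')\le2(\norm x\wedge\norm{x'})^\ga.
\end{equation}
By Fubini's theorem, \eqref{hk} is integrable over $X_1,X_2$ for some fixed
values of $X_3,X_4$. Its last three terms are then bounded, by \eqref{grom}.
Hence $k_{12}\in L^1$, and similarly $\ell_{12}\in L^1$.

Choose $L$ such that $\{\norm{X_2},\norm{Y_2}\le L\}$ has positive probability.
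On this event, \eqref{tk} and \eqref{grom} give $\tX\ge u(X_1)-C$ and
$\tY\ge v(Y_1)-C$, and so
\[
(\tX\tY)_+\ge(u(X_1)-C)_+\,(v(Y_1)-C)_+.
\]
The event is independent of $Z_1$, so the right-hand side is integrable. Since
$u(X)$ and $v(Y)$ are non-negative and integrable, it follows that
$\E[k_{12}\ell_{13}]=\E[u(X)v(Y)]<\infty$. By Lemma \ref{LK}, the non-negative
variable $k_{12}\ell_{12}$ differs from $\tX\tY$ by an integrable variable. Thus
it is integrable, by (iv).
\end{proof}

\begin{theorem}\label{Tless}
Let $0<\ga<1$, and let $X$ and $Y$ be non-degenerate random variables in any
separable metric spaces. If $\E(\hX\hY)_+<\infty$, then \eqref{T} holds. In
particular, $\hD(X,Y)=-\infty$ is impossible.
\end{theorem}

\begin{proof}
Choose a finite subset $F$ of the support of $Z$ on which neither coordinate is
constant. For $z^*=(x^*,y^*)\in F$ and $\beta>0$, let
\[
D(z^*):=\bigl\{(x,y):d(x,x^*)\ge\beta(1\vee\norm x),\
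d(y,y^*)\ge\beta(1\vee\norm y)\bigr\}.
\]
Fix $\beta$ small. Then every $x$ satisfies the first inequality for some
$z^*\in F$, and every $x$ of large norm satisfies it for all $z^*\in F$. The same
holds for $y$ and the second inequality. Hence the sets $D(z^*)$ cover all but
finitely many cells.

Fix $z^*\in F$, put $c_1:=\frac12(2-2^\ga)\beta^\ga$, and choose $\eps>0$ with
$4\eps^\ga\le c_1$. Suppose that $Z_1,Z_2\in D(z^*)\cap(\cX_m\times\cY_n)$, and
that $Z_3$ and $Z_4$ are within $\eps$ of $z^*$ in each coordinate; the latter
event has positive probability. The triangle inequality for $d^\ga$, and
\eqref{snow} with base point $x^*$, give
\[
-\hX\ge d(X_1,x^*)^\ga+d(X_2,x^*)^\ga-d(X_1,X_2)^\ga-4\eps^\ga\ge c_12^{\ga m}.
\]
Similarly $-\hY\ge c_12^{\ga n}$. Consequently,
\[
\sum_{m,n}2^{\ga(m+n)}\P\bigl(Z\in D(z^*)\cap(\cX_m\times\cY_n)\bigr)^2
\le C\E(\hX\hY)_+<\infty.
\]
As $F$ is finite, $\sum q_{mn}^2<\infty$. Thus \eqref{T} holds by Lemma \ref{Lq},
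and $\hD(X,Y)$ is finite by Theorem \ref{Tsuff}.
\end{proof}

\subsection{Counterexamples}
The ranges of $\ga$ in Theorems \ref{Tone} and \ref{Tless} cannot be enlarged.
To see this, we first show that rather general kernels can be realized by
metrics, up to integrable errors.

Let $W$ be a random element of a countable set that is partitioned into finite
\emph{blocks}, numbered $1,2,\dots$, and let $W_i$ be independent copies of $W$.
A \emph{block kernel} is a real symmetric function $g$ that vanishes when its
arguments lie in different blocks, and such that $g_{12}:=g(W_1,W_2)\in L^1$.
Put $\widehat g:=g_{12}-g_{23}+g_{34}-g_{41}$ and
$\widetilde g:=\E(\widehat g\mid W_1,W_2)$.

\begin{lemma}\label{Lreal}
Let $\ga\ge1$, and let $g$ and $h$ be block kernels, assumed non-negative if
$\ga=1$. Then there are non-degenerate $X$ and $Y$ in countable metric spaces,
with $W$ a function of $Z$, such that $\hX,\hY\in L^1$ and
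\[
\hX\hY-\widehat g\,\widehat h\in L^1,\qquad
\tX\tY-\widetilde g\,\widetilde h\in L^1.
\]
\end{lemma}

\begin{proof}
Choose $r_n\ge1$ such that, on block $n$, $|g|,|h|\le r_n$ and
$g,h\ge-(2^\ga-2)r_n$. Choose integers $N_n\ge2^nr_n^2$. Let $\cX$ consist of
$N_n$ copies of each point of block $n$, for all $n$, together with a base point
$x_o$ that forms a block of its own. Put $r(x):=r_n$ on block $n$ and
$r(x_o):=0$. Regard $g$ as a function on $\cX^2$ that vanishes when an argument
is $x_o$, and define
\[
d(x,x'):=\bigl(r(x)+r(x')-g(x,x')\bigr)^{1/\ga},\qquad x\ne x'.
\]
Considering separately points in the same block and in different blocks, we see
that
\[
r(x)^{1/\ga}\vee r(x')^{1/\ga}\le d(x,x')\le r(x)^{1/\ga}+r(x')^{1/\ga}.
\]
These bounds imply the triangle inequality, so $d$ is a metric. Let $\cY$ be the
same set, with the metric obtained from $h$. Given $W$, choose one of its copies
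uniformly at random, and let both $X$ and $Y$ be this point. They are
non-degenerate, since $N_n\ge2$.

We have $\norm x^\ga=r(x)$, so $k=g$ and $\ell=h$ off the diagonal. All four
kernels are bounded by $2r_n$ in absolute value when one argument is in block
$n$. Moreover, for $i\ne j$, the probability that $X_i=X_j$ and that this point
is in block $n$ is at most $1/N_n$. Hence $k_{12},\ell_{12}\in L^1$. For
$i\ne j$ and $i'\ne j'$, we claim that
\[
k_{ij}\ell_{i'j'}-g_{ij}h_{i'j'}
=(k-g)_{ij}\,\ell_{i'j'}+g_{ij}\,(\ell-h)_{i'j'}\in L^1.
\]
If the two pairs are disjoint, this follows from independence. If they share an
index, each term has $L^1$ norm at most $\sum_n8r_n^2/N_n<\infty$.

By \eqref{hk}, the claim gives $\hX\hY-\widehat g\,\widehat h\in L^1$. It also
shows that
\[
A(1,3;2,4)B(1,5;2,6)-\widehat g\,(h_{12}-h_{25}+h_{56}-h_{61})\in L^1,
\]
and integration over $Z_3,\dots,Z_6$ turns this variable into
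$\tX\tY-\widetilde g\,\widetilde h$.
\end{proof}

In the examples, $W=(\nu,\tau,\sigma)$ has independent components, where
$\P(\nu=n)=2^{-n}$ for $n\ge1$, $\tau$ is uniform on $\{0,1,2\}$, and $\sigma$ is
uniform on $\{-1,1\}$. The blocks are the level sets of $\nu$. Define
\begin{align*}
g^0_{12}&:=3^{\nu_1}\mathbf 1\bigl\{\nu_1=\nu_2,\ \{\tau_1,\tau_2\}=\{0,1\}\bigr\},\\
h^0_{12}&:=3^{\nu_1}\mathbf 1\bigl\{\nu_1=\nu_2,\ \{\tau_1,\tau_2\}=\{0,2\}\bigr\}.
\end{align*}
These are block kernels, because $\sum3^n4^{-n}<\infty$, and
$g^0_{12}h^0_{12}=0$. In each example, $(X,Y)$ is given by Lemma \ref{Lreal}.

\begin{example}\label{E1}
Let $\ga\ge1$, $g:=g^0$ and $h:=h^0$. In the expansion of
$\widehat g\,\widehat h$, the terms of type $g_{12}h_{12}$ vanish and those of
type $g_{12}h_{34}$ are integrable. The other eight terms are non-positive, and
each has expectation
\[
-\E[g_{12}h_{13}]=-\tfrac1{27}\sum_n9^n8^{-n}=-\infty.
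\]
Thus $\hD(X,Y)=-\infty$.
\end{example}

\begin{example}\label{E2}
Let $\ga>1$, $g_{12}:=\sigma_1\sigma_2g^0_{12}$ and
$h_{12}:=\sigma_1\sigma_2h^0_{12}$. The signs make the kernels centred, so
$\widetilde g\,\widetilde h=g_{12}h_{12}=0$. Hence $\tD(X,Y)$ is finite. For
$n\ge2$, the event
\[
\nu_1=\nu_2=\nu_4=n,\qquad\nu_3=1,\qquad(\tau_1,\tau_2,\tau_4)=(0,1,2)
\]
has probability $8^{-n}/54$, and on it $|\widehat g\,\widehat h|=9^n$. Thus
$\hX\hY\notin L^1$. By Theorem \ref{Tequal}, $\hD(X,Y)$ is undefined.
\end{example}

\begin{example}\label{E3}
Let $\ga>1$, take $g$ as in Example \ref{E2}, and let $h:=-g$. Then
$\widetilde g\,\widetilde h=-g_{12}^2$ and
$\E g_{12}^2=\frac29\sum_n9^n4^{-n}=\infty$, so $\tD(X,Y)=-\infty$. Since
$\widehat g\,\widehat h\le0$, $\hD(X,Y)$ is defined, and it equals $-\infty$ by
Theorem \ref{Tequal}.
\end{example}

\subsection{Summary}
Table \ref{tab} collects Theorems \ref{Tequal}, \ref{Tfinite}, \ref{Tone} and
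\ref{Tless} and Examples \ref{E1}--\ref{E3}. It answers
\cite[Problems 9.13 and 9.20]{Janson} for arbitrary spaces. Problem 9.13 was
also posed for $\cX=\cY=\mathbb R$. There the answer is positive for every $\ga$
and all non-degenerate variables, by Theorems \ref{Tnec}, \ref{TB} and \ref{TE}.

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.35}
\begin{tabular}{l|c|c|c}
&$\ga<1$&$\ga=1$&$\ga>1$\\\hline
both defined, with different values&$-$&$-$&$-$\\
$\hD$ finite, $\tD$ undefined&$-$&$-$&$-$\\
$\tD$ finite, $\hD$ undefined&$-$&$-$&$+$\\
$\hD=-\infty$&$-$&$+$&$+$\\
$\tD=-\infty$&$-$&$-$&$+$\\\hline
\end{tabular}
\medskip
\caption{What can happen for non-degenerate variables in separable metric
spaces. An entry $+$ means that the case occurs for every $\ga$ in the range, and
$-$ that it never occurs.}
\label{tab}
\end{table}

\end{document}
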